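# What a Collective Must Know to Steer a Learning Platform

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users who coordinate their data can steer a model that is trained on it. The theory of optimal coordination assumes that they know the learner's loss and everyone else's data. We determine how much of this knowledge they need when the learner repeatedly minimizes a smooth, strongly convex risk with condition number $\kappa$. A collective that knows the loss, but none of the other users' data, can reach every target model that a fully informed collective of the same size can reach. For an arbitrary convex goal, and members who can push equally hard in all directions, it matches the informed optimum with $(\kappa+1)/(2\sqrt\kappa)$ times as many members. This factor is exactly optimal. Improving on it in dimension $d$ takes $\Omega(d)$ samples or $\exp(\Omega(d))$ model deployments, and it is NP-hard even with full information. We thereby settle the approximability of the critical mass in this setting and obtain a two-sided bound on the benefit of coordination. When the loss is unknown as well, there is a phase transition at $\kappa=3+2\sqrt2$. Below it, trial and error finds every reachable target. Above it, any progress at all can require exponentially many deployments.

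## 1 Introduction

A platform that retrains on user data gives its users a way to influence it. One person has almost no effect on the model, but an organized group can choose its data with the next model in mind. Consider couriers who want a platform to predict realistic delivery times on certain routes. Many models would satisfy them. They have to decide which one to aim for, what to report, and how many colleagues to recruit.

Zhu, Zrnic and Mendler-Dünner (2025) call such planning *look-ahead reasoning*. They show that deeper selfish reasoning leaves the equilibrium unchanged, whereas coordination can improve it. Their collective plays a Stackelberg strategy, computed from the learner's loss and the population's data distribution. They leave open what is possible without this information, how many samples are needed, and how estimation errors and imperfect coordination affect the outcome.

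These questions matter because the couriers will not see the training set. They see their own data and the models that the platform deploys. We study what they can achieve from that position.

### 1.1 Our contributions

Our benchmark is the *critical mass*: the smallest collective that can achieve a goal, given full information and unlimited computation. We call a collective *blind* if it knows the loss and observes the deployed models, but has no data about the other users. Let $\kappa$ be the condition number of the learning problem, and set
$$K=\frac{\kappa+1}{2\sqrt\kappa}.$$
For example, $K=1.25$ when $\kappa=4$, and $K=5.05$ when $\kappa=100$. A second parameter $\iota\ge1$ compares the members' influence on the learner's gradient in their strongest and weakest directions. It equals $1$ in several standard settings.

**Theorem 1 (Informal).** *A blind collective reaches any target model at the critical mass. It reaches any convex set of models at $\iota K$ times the critical mass. Convergence is linear, at a rate independent of the dimension, and tolerates strategic non-members and bounded errors.*

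One might expect a collective with data to do much better. In the worst case it cannot, unless it can also solve NP-hard problems.

**Theorem 2 (Informal).** *Let $\kappa>1$ and $\iota\le K$. Achieving any factor below $\iota K$ requires $\Omega(d)$ samples or $\exp(\Omega(d))$ deployments, and the order of the sample bound is tight. With full information, approximating the critical mass within any factor below $\iota K$ is NP-hard.*

For larger $\iota$ we prove lower bounds that grow linearly in $\iota$, so the dependence on this parameter cannot be removed. Our last result drops knowledge of the loss, and it places no restriction on $\iota$.

**Theorem 3 (Informal).** *Suppose the collective knows neither the loss nor the data, and has a reachable target model. If $\kappa<3+2\sqrt2$, polynomially many trials suffice to approach the target. If $\kappa>3+2\sqrt2$, exponentially many may be needed to get any closer than by doing nothing.*

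### 1.2 Background and related work

Hardt et al. (2023) introduced algorithmic collective action and its critical mass. Their strategy against convex learners cancels the population's gradient at the target, so it needs to know that gradient. Their bound for linear utilities can exceed the true critical mass by a factor of order $\kappa$. Zhu et al. (2025) bound the benefit of coordination from above by an alignment term. Their bound assumes that the equilibrium utility is strongly concave in the strategy. We assume only that preferences over models are convex, which leaves the choice of strategy nonconcave. Gauthier et al. (2025) and Battiloro et al. (2026) give finite-sample guarantees for specific signal strategies in classification.

The same optimization problem arises in data poisoning. Koh et al. (2022) select a promising target heuristically and then enforce its optimality conditions. We share their idea of aiming for a model that the learner already nearly prefers. Suya et al. (2021) converge to any attainable target by adding points and retraining on the clean data. Lu et al. (2023) characterize when a single target is reachable, given the training distribution, and note that sets of targets may be computationally difficult. To our knowledge, no tight approximation threshold was known for this problem. Roth et al. (2016) induce a target response from an unknown follower by gradient descent on prices. For one target and linear influence, our strategy is a version of theirs.

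Comparing a simple method that has extra resources to an optimal one follows Bulow and Klemperer (1996) and Roughgarden and Tardos (2002). Our model of retraining comes from performative prediction (Perdomo et al., 2020). Anagnostides et al. (2026) study its complexity from the learner's side.

Several of our tools are classical. The constant $K$ comes from Kantorovich's inequality, and it also appears in work on manipulating the geometric median (El-Mhamdi et al., 2023). The number $3+2\sqrt2$ is the threshold for a product of two positive definite matrices to have a positive symmetric part (Strang, 1962; Gustafson, 1968). Our sample lower bound uses random subsets of a code, as in Feldman (2016). Our hardness proof encodes constraint satisfaction as norm maximization, following Bellare and Rogaway (1995) and Brieden (2002).

## 2 Setup

The population consists of a collective and of *outsiders*. Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $\Pi_C$ is the projection onto a closed convex set $C$.

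**Learning platform.** In round $t$ the collective plays a strategy $h_t\in\mathcal H$, and the learner deploys
$$\theta_t=\arg\min_{\theta\in\mathbb R^d}\;L(\theta;\theta_{t-1})+a\,\ell_{h_t}(\theta).\tag{1}$$
Here $\ell_h(\theta)=\mathbb E_{z\sim\mathcal D_h}\ell(z,\theta)$ is the risk on the members' data. The term $L(\theta;\theta')$ is the risk on the data that outsiders produce in response to $\theta'$, plus any regularizer. The *size* $a$ is the number of members per outsider, so a population share $\alpha$ corresponds to $a=\alpha/(1-\alpha)$. Gradients of $L$ refer to its first argument.

**Assumption 1 (Regularity).** Each $\ell_h$ is convex and each $L(\cdot;\theta')$ is $\gamma$-strongly convex. At all sizes under consideration, the objective in (1) is $\beta$-smooth. The map $\theta'\mapsto\nabla L(\theta;\theta')$ is $\lambda$-Lipschitz, with $\lambda<\gamma$.

We make this assumption throughout. It implies that both summands in (1) are $\beta$-smooth. The condition $\lambda<\gamma$ is the usual one for convergence of retraining, and non-strategic outsiders have $\lambda=0$. Define
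$$\mu=\gamma-\lambda,\qquad \kappa=\frac{\beta+\lambda}{\gamma-\lambda},\qquad \phi=\arcsin\frac{\kappa-1}{\kappa+1},\qquad K=\frac1{\cos\phi}=\frac{\kappa+1}{2\sqrt\kappa}.$$

**Strategic agents.** The *push* of $h$ at $\theta$ is $-\nabla\ell_h(\theta)$. Let $\mathcal P_\theta$ be the set of available pushes. We take it to be compact and convex, since members can randomize. The strategies have *anisotropy at most $\iota$* on a set of models if, for some $g>0$ and all $\theta$ in that set,
$$g\mathbb B\subseteq\mathcal P_\theta\subseteq\iota g\mathbb B.\tag{2}$$

**Example 1.** In Huber regression with threshold $1$, let members report any label and any features of norm at most $1$. Then $\mathcal P_\theta=\mathbb B$, so $\iota=1$. In logistic regression with the same features, $\iota\le\exp(R)$ on models of norm at most $R$.

**Example 2.** In a generalized linear model with canonical link, let members shift their labels by amounts $\Delta y$ with $\mathbb E(\Delta y)^2\le b$. This fits (1) with $a=\alpha$, with $L$ the risk of the whole unmodified population, and with $\ell_h(\theta)=-\langle\mathbb E[x\,\Delta y],\theta\rangle$. After whitening the members' features, $\mathcal P_\theta=\sqrt b\,\mathbb B$. Again $\iota=1$.

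**Equilibria and learning dynamics.** Write $F(\theta)=\nabla L(\theta;\theta)$. If the collective keeps playing $h$, retraining contracts at rate $\lambda/\gamma$ to the stable point $\theta_a(h)$. This is the unique solution of
$$F(\theta)=-a\nabla\ell_h(\theta).$$
Without the collective, the stable point is the zero $\theta^*$ of $F$.

**Goals and information.** A *goal* is a nonempty closed convex set $\mathcal G$ of acceptable models. Size $a$ *can reach* $\mathcal G$ if $\theta_a(h)\in\mathcal G$ for some $h$. Equivalently, $F(\theta)\in a\mathcal P_\theta$ for some $\theta\in\mathcal G$. The critical mass is the infimum of these sizes.

A blind collective knows its size, its goal and the functions $\ell_h$, and it observes each $\theta_t$. It uses $\mu$ and $\kappa$ to set step sizes and knows nothing else about $L$.

## 3 Reasoning without data

When $\iota=1$, the critical mass is $\min_{\theta\in\mathcal G}\|F(\theta)\|/g$. This is a nonconvex problem with an unknown objective. The blind collective aims at a different point, the unique $\hat\theta\in\mathcal G$ with
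$$\langle F(\hat\theta),\theta-\hat\theta\rangle\ge0\qquad\text{for all }\theta\in\mathcal G.\tag{3}$$
We call $\hat\theta$ the *concession*. With non-strategic outsiders, it is the acceptable model that has the lowest risk on their data.

The collective cannot compute $\hat\theta$ in advance. However, each retraining reveals one gradient of the unknown risk, because the outsiders' gradient must balance the members' push. This allows a primal–dual update.

**Feedback strategy.** Fix a nonempty closed convex set $\mathcal P\subseteq\bigcap_{\theta\in\mathcal G}\mathcal P_\theta$, and let $\eta=1/(54\kappa^2)$. Start with a tentative target $\bar\theta_1\in\mathcal G$ and a total push $p_1\in a\mathcal P$. In round $t$:

1. Play any $h_t$ with $-a\nabla\ell_{h_t}(\bar\theta_t)=p_t$.
2. Observe $\theta_t$ and compute $q_t=-a\nabla\ell_{h_t}(\theta_t)$.
3. Update
$$\bar\theta_{t+1}=\Pi_{\mathcal G}\big(\bar\theta_t-\eta(q_t/\mu+\bar\theta_t-\theta_t)\big),\qquad p_{t+1}=\Pi_{a\mathcal P}\big(p_t+\eta\mu(\bar\theta_t-\theta_t)\big).$$

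Step 1 is often explicit. In Huber regression, members report $x=p_t/a$ and $y=\langle x,\bar\theta_t\rangle+1$.

In the next theorem only, we let (1) hold approximately, in the sense that
$$\|\nabla L(\theta_t;\theta_{t-1})+a\nabla\ell_{h_t}(\theta_t)\|\le\zeta.\tag{4}$$
The error $\zeta$ can account for finite training sets, inexact training, a misspecified loss, or members who ignore the plan.

**Theorem 4 (Steering without data).** *Suppose size $a_0$ can reach $\mathcal G$. Run the feedback strategy in either of the following settings.*

*(a) The goal is a single model $\theta^\circ$, and we take $\mathcal P=\mathcal P_{\theta^\circ}$ and $a=a_0$.*

*(b) Condition (2) holds on $\mathcal G$, and we take $\mathcal P=g\mathbb B$ and $a\ge\iota Ka_0$.*

*Then the deployed models approach the concession $\hat\theta\in\mathcal G$:*
$$\|\theta_t-\hat\theta\|^2\le\frac3\eta(1-\eta^2)^t\Delta^2+\frac{15\,\zeta^2}{\eta^2\mu^2},$$
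*where $\Delta^2=\|\theta_0-\hat\theta\|^2+\|\bar\theta_1-\hat\theta\|^2+\|p_1-F(\hat\theta)\|^2/\mu^2$.*

With exact retraining, $O(\kappa^4\log(\kappa\Delta/\varepsilon))$ deployments give accuracy $\varepsilon$. We have not optimized the power of $\kappa$. Part (a) does not need condition (2). The factor in part (b) arises because a change in $F$ makes an angle of at most $\phi$ with the change in $\theta$. Together with (3), this gives $\|F(\hat\theta)\|\le K\min_{\mathcal G}\|F\|$. All proofs are in Appendix A.

The theorem extends from goals to utilities with costs. Let members receive $S(\theta)-\mathrm{cost}(h)$, where both terms lie in $[0,1]$ and $S$ is Lipschitz and quasi-concave. Staying out is free and has $\ell_h=0$. An individual cannot move the model, so staying out is a selfish best response. The *benefit of coordination* is therefore
$$\mathrm B(a)=\sup_h\big[S(\theta_a(h))-\mathrm{cost}(h)\big]-S(\theta^*).$$
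Let $\hat\theta_s$ be the concession for the goal $\{S\ge s\}$, whenever this set is nonempty.

**Corollary 1 (Benefit of coordination).** *Suppose that for each $b\in[0,1]$, the strategies of cost at most $b$ satisfy (2) on $\mathbb R^d$ with a known radius $g_b\ge0$. Define*
$$\widehat{\mathrm B}(a)=\sup\{s-b:\ \|F(\hat\theta_s)\|\le a g_b\}-S(\theta^*).$$
*Then*
$$\widehat{\mathrm B}(a)\le\mathrm B(a)\le\widehat{\mathrm B}(\iota Ka).$$
*Moreover, starting from $\theta^*$, a blind collective of size $\iota Ka$ finds a strategy with benefit at least $\mathrm B(a)-\varepsilon$ in $\tilde O(\kappa^4/\varepsilon^2)$ deployments.*

The quantity $\widehat{\mathrm B}$ does not refer to the unknown optimal strategy. For non-strategic outsiders, it is determined by a one-parameter family of convex programs.

## 4 Limits of informed reasoning

We now show that the factor in Theorem 4 cannot be improved. Define
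$$\tau=\begin{cases}\iota K&\text{if }\iota\le K,\\[2pt] 1+\sqrt{(\iota^2-1)(K^2-1)}&\text{if }\iota>K.\end{cases}$$
Fix $\kappa>1$, $\iota\ge1$ and a factor $1\le\rho<\tau$. The hard instances in this section have condition number at most $\kappa$ and anisotropy at most $\iota$. Their outsiders are non-strategic and their goal is a halfspace.

### 4.1 Learning from samples and deployments

**Theorem 5 (Information lower bound).** *There are constants $\delta,c,C>0$, depending only on $\kappa,\iota,\rho$, with the following property. For every $d\ge2$ there are a size $a$ and a family of instances, differing only in the outsiders' distribution, such that size $a$ can reach the goal in each of them.*

*Consider any adaptive, randomized collective of size $\rho a$ that receives $n$ independent samples from the outsiders' distribution. On some instance in the family, the probability that any of its first $T$ deployments comes within $\delta$ of the goal is at most*
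$$T\exp\big(C(n+1)-cd\big).$$
*For $n=0$ and $\iota=1$, the instances can be taken to be ridge-regularized Huber regressions.*

In these instances the learner's risk has reduced curvature in one hidden region. An informed collective pushes partly sideways, into that region, and the model then moves toward the goal at a discount. A push that misses the region reveals nothing else about it.

The number of samples in Theorem 5 is of the right order.

**Proposition 6 (Samples that suffice).** *Let $L(\theta)=\mathbb E f(z,\theta)$, where $f$ is known and each $f(z,\cdot)$ is $\beta_0$-smooth. Suppose (2) holds on $\mathcal G$ and size $a$ can reach $\mathcal G$. Let $\varepsilon\in(0,1]$ and $\chi=\iota\beta_0/(\varepsilon\gamma)$. Given $\theta^*$ and $O(\chi^2d\log(2\chi))$ samples, a collective of size $(1+\varepsilon)a$ can make the model converge linearly to a point of $\mathcal G$, with probability at least $0.99$.*

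Thus, for fixed parameters and subexponentially many deployments, the sample complexity of any factor strictly between $1$ and $\tau$ is $\Theta(d)$. At the factor $\iota K$ it drops to zero.

### 4.2 Computing with full information

Proposition 6 relies on a search that need not be efficient. The next result shows that this is unavoidable.

**Theorem 7 (Computational lower bound).** *There are constants $a,\delta>0$ such that it is NP-hard to distinguish between the following cases:*

- *size $a$ can reach the goal;*
- *no strategy of size $\rho a$ brings the model within $\delta$ of the goal.*

*This holds for linear $\ell_h$ and an explicitly given piecewise quadratic $L$ whose value and gradient are computable in polynomial time.*

On the other hand, $\|F(\hat\theta)\|/g$ approximates the critical mass within $\iota K$ and is obtained by convex optimization. For $\iota\le K$, the approximability threshold is therefore exactly $\iota K$, and a blind collective attains it.

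The hardness carries over to utilities. Take zero costs and $S(\theta)=\max\{0,1-\mathrm{dist}(\theta,\mathcal G)/\delta\}$. It is then NP-hard to distinguish $\mathrm B(a)=1$ from $\mathrm B(\rho a)=0$. So for $\iota\le K$, no efficiently computable quantity improves the factor in Corollary 1, unless $\mathrm P=\mathrm{NP}$.

## 5 Reasoning without the loss

The feedback strategy uses the loss to translate a desired push into data. We now remove this knowledge too.

**Assumption 2 (Linearity).** Strategies are indexed by a compact convex set $W\subset\mathbb R^m$ with $r\mathbb B\subseteq W\subseteq\mathbb B$ for some $r>0$. The risk $\ell_w$ is affine in $w$.

Affine dependence follows from the linearity assumption of Zhu et al. (2025). It holds whenever $w$ parameterizes the proportions in which members take a list of actions.

Fix the size, write $\theta(w)$ for the stable point, and let $D$ be a Lipschitz constant of this map. The collective knows $W$, $D$ and a reachable target $\theta^\circ$. It knows neither $L$ nor $\ell_w$. A *trial* consists of playing $w$ and observing $\theta(w)$. With non-strategic outsiders, a trial takes one deployment.

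**Theorem 8 (Phase transition).** *Let Assumption 2 hold.*

*(a) If $\kappa<3+2\sqrt2$, then for every $T$ there is a randomized method that makes $2T$ trials, with expected average distance from the target at most*
$$\frac{4\kappa}{\cos2\phi}\cdot\frac{mD}{\sqrt T}.$$
*The method only uses the observed distances.*

*(b) If $\kappa>3+2\sqrt2$, there is $\omega=\omega(\kappa)>0$ with the following property. For every $m$, every $T$ and every randomized method, there is an instance with $W=\mathbb B$, $D=1$ and $d=m+1$ on which*
$$\Pr\Big[\min_{t\le T}\|\theta(w_t)-\theta^\circ\|<\|\theta^*-\theta^\circ\|\Big]\le T\exp(-\omega^2m/2).$$
*The distance $\|\theta^*-\theta^\circ\|$ is a positive constant depending only on $\kappa$.*

To see where the threshold comes from, move a few members toward the optimal strategy. The resulting push deviates from the direction of the target by an angle of at most $\phi$. The model's response deviates from the push by at most $\phi$ again. Progress is guaranteed when $2\phi<\pi/2$, which is equivalent to $\kappa<3+2\sqrt2$. Above the threshold, the only route to the target can begin by moving away from it, and that route can be hidden among exponentially many others.

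By Theorem 4(a), the same instances are easy once $\ell_w$ is known. Keeping the data secret therefore does not prevent steering to a reachable target. Keeping the loss secret can prevent it, but only for a sufficiently ill-conditioned problem.

## 6 Conclusion

Against a convex learner, a collective can make up for missing data by recruiting more members. For a single target it needs no extra members. For a convex goal and isotropic influence it needs a factor of $(\kappa+1)/(2\sqrt\kappa)$, and no efficient use of full information has a better guarantee unless $\mathrm P=\mathrm{NP}$. Knowledge of the loss starts to matter for reaching a target at $\kappa=3+2\sqrt2$.

Some gaps remain. Our constants do not match for $\iota>K$, and Theorem 8 leaves the critical value of $\kappa$ open. The sample and computational lower bounds use losses built for the purpose, so particular models such as logistic regression may be easier. Corollary 1 treats utilities that split into a shared benefit and a cost. General utilities and nonconvex learners are natural next cases.

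## A Proofs

### A.1 Auxiliary results

Write $F_h=F+a\nabla\ell_h$.

**Lemma 9.** *Let $G$ be $F$ or any $F_h$, and let $\theta\ne\theta'$. The angle between $G(\theta)-G(\theta')$ and $\theta-\theta'$ is at most $\phi$, and*
$$\mu\|\theta-\theta'\|\le\|G(\theta)-G(\theta')\|\le\kappa\mu\|\theta-\theta'\|.$$

*Proof.* If $f$ is $\gamma$-strongly convex and $\beta$-smooth, then $\theta\mapsto\nabla f(\theta)-\frac{\beta+\gamma}2\theta$ is $\frac{\beta-\gamma}2$-Lipschitz. This is a rearrangement of Theorem 2.1.12 in Nesterov (2004). Accounting for the second argument of $L$ gives
$$\Big\|G(\theta)-G(\theta')-\tfrac{\beta+\gamma}2(\theta-\theta')\Big\|\le\Big(\tfrac{\beta-\gamma}2+\lambda\Big)\|\theta-\theta'\|.$$
So $G(\theta)-G(\theta')$ lies in a ball whose radius is $\sin\phi$ times the norm of its center. This gives the angle bound. The triangle inequality gives the norm bounds. ∎

The same inequality shows that $\theta\mapsto\Pi_{\mathcal G}(\theta-2F(\theta)/(\beta+\gamma))$ is a contraction. Its fixed point is the unique solution of (3).

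**Lemma 10.** *For every $\theta\in\mathcal G$, we have $\|F(\hat\theta)\|\le K\|F(\theta)\|$.*

*Proof.* Let $p=F(\hat\theta)$ and $v=F(\theta)-p$. We may assume $p\ne0$ and $\theta\ne\hat\theta$. By (3), the angle between $p$ and $\theta-\hat\theta$ is at most $\pi/2$. By Lemma 9, the angle between $p$ and $v$ is then at most $\pi/2+\phi$. Hence
$$\|F(\theta)\|^2\ge\|p\|^2-2\sin\phi\,\|p\|\|v\|+\|v\|^2\ge\cos^2\phi\,\|p\|^2.\qquad∎$$

The lower bounds use one family of losses. For a nonempty closed convex set $C$, let
$$f_C(\theta)=\frac\kappa2\|\theta\|^2-\frac{\kappa-1}2\,\mathrm{dist}(\theta,C)^2,\qquad\text{so that}\qquad \nabla f_C(\theta)=\theta+(\kappa-1)\Pi_C\theta.$$
Since $\Pi_C$ is monotone and nonexpansive, $f_C$ is $1$-strongly convex and $\kappa$-smooth.

### A.2 Proof of Theorem 4

Let $\hat p=F(\hat\theta)$. In both settings $\hat p\in a\mathcal P$. In (a) this is the definition of reachability. In (b), some $\theta\in\mathcal G$ has $\|F(\theta)\|\le a_0\iota g$, so Lemma 10 gives $\|\hat p\|\le ag$.

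Rescale the objective so that $\mu=1$. Then $\gamma=1+\lambda$ and $\beta+\lambda=\kappa$. Define
$$e_t=\theta_t-\hat\theta,\quad f_t=\bar\theta_t-\hat\theta,\quad v_t=f_t-e_t,\quad x_t=p_t-\hat p,\quad y_t=q_t-\hat p,$$
and let $Z_t^2=\|e_t\|^2+\|e_{t-1}\|^2+\|f_t\|^2+\|v_t\|^2$.

By (4), $y_t$ is within $\zeta$ of $\nabla L(\theta_t;\theta_{t-1})-\nabla L(\hat\theta;\hat\theta)$. Therefore $\|y_t\|\le\kappa Z_t+\zeta$, and
$$\begin{aligned}\langle y_t,e_t\rangle&\ge\gamma\|e_t\|^2-\lambda\|e_t\|\|e_{t-1}\|-\zeta\|e_t\|\\&\ge\|e_t\|^2+\tfrac\lambda2\big(\|e_t\|^2-\|e_{t-1}\|^2\big)-\zeta\|e_t\|.\end{aligned}\tag{5}$$
Next, $y_t-x_t=a\nabla\ell_{h_t}(\bar\theta_t)-a\nabla\ell_{h_t}(\theta_t)$. Convexity and smoothness give
$$\langle y_t-x_t,v_t\rangle\ge0,\qquad \|x_t\|\le\|y_t\|+\beta\|v_t\|\le2\kappa Z_t+\zeta.\tag{6}$$

We have $\hat\theta=\Pi_{\mathcal G}(\hat\theta-\eta\hat p)$ by (3), and $\hat p=\Pi_{a\mathcal P}\hat p$. Projections are nonexpansive, so
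$$\begin{aligned}\|f_{t+1}\|^2+\|x_{t+1}\|^2&\le\|f_t-\eta(y_t+v_t)\|^2+\|x_t+\eta v_t\|^2\\&\le\|f_t\|^2+\|x_t\|^2-2\eta A_t+\eta^2(9\kappa^2Z_t^2+2\zeta^2),\end{aligned}$$
where
$$A_t=\langle y_t+v_t,f_t\rangle-\langle x_t,v_t\rangle=\langle y_t,e_t\rangle+\langle y_t-x_t,v_t\rangle+\langle v_t,f_t\rangle.$$
Apply (5), (6), the identity $2\langle v_t,f_t\rangle=\|f_t\|^2+\|v_t\|^2-\|e_t\|^2$, and the bound $2\zeta\|e_t\|\le\|e_t\|^2/3+3\zeta^2$. This yields
$$2A_t\ge\tfrac23\|e_t\|^2+\|f_t\|^2+\|v_t\|^2+\lambda\big(\|e_t\|^2-\|e_{t-1}\|^2\big)-3\zeta^2.$$

Consider the potential $V_t=\|f_t\|^2+\|x_t\|^2+\eta(\lambda+\frac13)\|e_{t-1}\|^2$. Since $9\kappa^2\eta=1/6$,
$$V_{t+1}\le V_t-\tfrac\eta3Z_t^2+3\eta\zeta^2+\eta^2(9\kappa^2Z_t^2+2\zeta^2)\le V_t-\tfrac\eta6Z_t^2+4\eta\zeta^2.$$
By (6) and $\eta(\lambda+\frac13)\le1$, we also have $V_t\le9\kappa^2Z_t^2+2\zeta^2$. Hence
$$V_{t+1}\le(1-\eta^2)V_t+5\eta\zeta^2,$$
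and so $V_{t+1}\le(1-\eta^2)^tV_1+5\zeta^2/\eta$. The claim follows from $V_1\le\Delta^2$ and $\|e_t\|^2\le3V_{t+1}/\eta$. ∎

### A.3 Proof of Corollary 1

If $\|F(\hat\theta_s)\|\le ag_b$, then some strategy of cost at most $b$ has stable point $\hat\theta_s$. This proves the first inequality. For the second, take any $h$ and set $s=S(\theta_a(h))$ and $b=\mathrm{cost}(h)$. Lemma 10 gives $\|F(\hat\theta_s)\|\le K\|F(\theta_a(h))\|\le\iota Kag_b$.

The blind collective has size $a'=\iota Ka$. It goes through a grid of pairs $(s,b)\in[0,1]^2$ with spacing at most $\varepsilon/8$, including the endpoints. For each pair with $\{S\ge s\}$ nonempty, it runs the feedback strategy on this goal, using strategies of cost at most $b$. Each run starts with $p_1=0$ and with $\bar\theta_1$ the projection of the current model. The collective then holds its last strategy until retraining has settled, and records the utility. At the end it keeps the best strategy.

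Let $R=a'\iota g_1/\mu$. All stable points lie within $R$ of $\theta^*$ by Lemma 9. So do all deployed models, by induction from $\gamma\|\theta_t-\theta^*\|\le\lambda\|\theta_{t-1}-\theta^*\|+\mu R$. Holding a strategy for $\tilde O(\kappa)$ rounds therefore measures its utility to within $\varepsilon/8$.

Take an $\varepsilon/8$-optimal strategy at size $a$. Round its value of $s$ down and its value of $b$ up to the grid. Theorem 4(b) applies to this pair with $\Delta\le3R$; its proof also allows $g_b=0$. The last strategy $h_T$ of this run satisfies $\|F_{h_T}(\theta_T)\|\le\lambda\|\theta_T-\theta_{T-1}\|$. By Lemma 9, its stable point is within $\kappa\|\theta_T-\theta_{T-1}\|$ of $\theta_T$. After $T=\tilde O(\kappa^4)$ rounds, its utility is thus at least $s-b-\varepsilon/8$.

These errors sum to less than $\varepsilon$, and there are $O(\varepsilon^{-2})$ runs. The hidden factors are logarithmic in $\kappa$, $R$, $1/\varepsilon$ and the Lipschitz constant of $S$. ∎

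### A.4 Proof of Theorem 5

**Step 1: a shortcut to the goal.** Write $\theta=(x,y)\in\mathbb R\times\mathbb R^{d-1}$ and let $\mathcal G=\{x\ge1\}$. Members report points $z$ in
$$\mathcal P=\{z\in\mathbb R^d:\ \|z\|\le\iota,\ z_1\le1\},$$
with loss $-\langle z,\theta\rangle$. Then $\mathcal P_\theta=\mathcal P$, and (2) holds with $g=1$.

Choose $\delta>0$ with $\rho(1/\tau+\delta)\le1-2\delta$. Set $a=\kappa(1/\tau+\delta)$ and $R=\kappa\iota$. Every total push $p$ of a collective of size $\rho a$ satisfies
$$p_1\le\kappa(1-2\delta),\qquad\|p\|\le R.\tag{7}$$

Let $\psi=\max\{\phi,\arccos(1/\iota)\}$, so that $\tau=\iota\cos(\psi-\phi)/\cos\phi$. The planar point $(\kappa\iota/\tau)(\cos\psi,\sin\psi)$ has inner product $\kappa\cos\phi$ with $(\cos\phi,\sin\phi)$. It therefore equals $(\kappa-s\sin\phi,\ s\cos\phi)$ for some $s>0$. Its norm is $\kappa\iota/\tau$ and its first coordinate is at most $\kappa/\tau$.

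For a unit vector $e\in\mathbb R^{d-1}$, define
$$n_e=(1,\sqrt\kappa\,e),\qquad H_e=\{\theta:\langle n_e,\theta\rangle\le1+\sqrt\kappa\,\delta\},\qquad\theta_e=\big(1,\ (s/\sqrt\kappa+\delta)\,e\big)\in\mathcal G.$$
Then $\Pi_{H_e}\theta_e=\theta_e-s\,n_e/(1+\kappa)$, and the $y$-part of this point is a positive multiple of $e$. Suppose a set $C$ satisfies $\Pi_C\theta_e=\Pi_{H_e}\theta_e$. Using $\sqrt\kappa(1-\sin\phi)=\cos\phi$, we get
$$\begin{aligned}\nabla f_C(\theta_e)&=\kappa\theta_e-s\sin\phi\;n_e\\&=(\kappa-s\sin\phi,\ s\cos\phi\;e)+(0,\kappa\delta e)\ \in\ \tfrac\kappa\tau\mathcal P+\kappa\delta\,\mathbb B\ \subseteq\ a\mathcal P.\end{aligned}\tag{8}$$

**Step 2: shortcuts that do not interact.** Let
$$\nu=\min\Big\{\frac1\kappa,\ \frac{\delta}{s/\sqrt\kappa+\delta},\ \frac{\delta^2}{2R^2}\Big\}.$$
Random sign vectors and Hoeffding's inequality give a set $E$ of $\lfloor\exp(\nu^2(d-1)/4)\rfloor$ unit vectors with pairwise inner products in $[-\nu,\nu]$. For $\xi\subseteq E$ let $C_\xi=\bigcap_{e\in\xi}H_e$, which contains $0$. Let $A(\theta)=\{e\in E:\theta\notin H_e\}$. We need three facts.

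*(i) $\Pi_{C_\xi}\theta=\Pi_{C_{\xi\cap A(\theta)}}\theta$.* The right side has the form $\theta-\sum_e c_en_e$ with $c_e\ge0$. Since $\langle n_e,n_{e'}\rangle\ge1-\kappa\nu\ge0$, this point satisfies every constraint that $\theta$ satisfies. It thus lies in the smaller set $C_\xi$, and so it is also the projection onto $C_\xi$.

*(ii) $A(\theta_e)=\{e\}$ for $e\in E$.* This follows from $s>0$ and $\nu(s/\sqrt\kappa+\delta)\le\delta$.

*(iii) If $x\le1$ and $\|\theta\|\le R$, then $|A(\theta)|\le k:=2R^2/\delta^2$.* Each $e\in A(\theta)$ has $\langle e,y\rangle>\delta$. Let $j=|A(\theta)|$. Summing and applying Cauchy–Schwarz gives $j^2\delta^2\le R^2(j+j^2\nu)\le R^2j+j^2\delta^2/2$.

**Step 3: the instances.** An outsider's data point is a set $\xi\subseteq E$, with loss $f_{C_\xi}$. Fix $q=\delta/(2kR)$. Under a reference distribution $\mathcal D_0$, each element of $E$ belongs to $\xi$ independently with probability $q$. The distribution $\mathcal D_e$ is the same, except that $e$ always belongs to $\xi$. The family consists of the instances $\mathcal D_e$ for $e\in E$. Let $F_0$ and $F_e$ be the gradients of the corresponding risks.

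By (i), (ii) and (8), $F_e(\theta_e)\in a\mathcal P$. So size $a$ can reach the goal in every instance. Fact (i) also gives
$$F_e(\theta)=F_0(\theta)\qquad\text{whenever }e\notin A(\theta).\tag{9}$$

We claim that for $p$ satisfying (7), the reference response $F_0^{-1}(p)$ has norm at most $R$ and first coordinate below $1-\delta$. The path $u\mapsto F_0^{-1}(up)$, for $u\in[0,1]$, is continuous and starts at $0$. It stays in $R\mathbb B$ by strong convexity.

Suppose the path meets a point $\theta$ with $x=1-\delta$. By (iii), $\theta\notin C_\xi$ with probability at most $kq$. Also $\|\theta-\Pi_{C_\xi}\theta\|\le R$ for every $\xi$. The first coordinate of
$$F_0(\theta)=\kappa\theta-(\kappa-1)\,\mathbb E[\theta-\Pi_{C_\xi}\theta]$$
is therefore at least $\kappa(1-\delta)-\kappa kqR>\kappa(1-2\delta)$. This contradicts (7) and proves the claim.

**Step 4: the shortcut stays hidden.** Draw $e$ uniformly from $E$ and samples $\xi_1,\dots,\xi_n$ from $\mathcal D_e$. Fix the samples and the collective's random bits. Run the collective for $T$ rounds against the reference responses. The resulting models $\theta_1,\dots,\theta_T$ depend only on the samples and the bits. By the claim and (iii), none is within $\delta$ of the goal, and $A=\bigcup_tA(\theta_t)$ has at most $kT$ elements. If $e\notin A$, then (9) and induction show that the true run is identical to this one.

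The likelihood ratio of $\mathcal D_e$ to $\mathcal D_0$ is $\mathbf 1\{e\in\xi\}/q$. Given the samples, $e$ is therefore uniform on $I=\bigcap_i\xi_i$, with $I=E$ if $n=0$. The variable $|I|-1$ is binomial with parameters $|E|-1$ and $q^n$. Hence
$$\Pr[e\in A]\le kT\;\mathbb E\frac1{|I|}\le\frac{kT}{|E|\,q^n}.$$
This has the claimed form, and some fixed $e$ satisfies the same bound.

**Step 5: Huber regression.** Let $n=0$ and $\iota=1$, with members as in Example 1. Take a small $\varepsilon\in(0,1)$ such that $\varepsilon\|\theta_e\|\le1$ and $b:=\varepsilon(1+\sqrt\kappa\delta)/\|n_e\|<1$. Extend $u_1=n_e/\|n_e\|$ to an orthonormal basis $u_1,\dots,u_d$. Give the outsiders the feature–label pairs
$$(u_1,\ b-1),\qquad((1-b)u_1,\ 3),\qquad(u_2,0),\ \dots,\ (u_d,0).$$
Let $L$ be $\frac12\|\theta\|^2$ plus $\kappa-1$ times the sum of their Huber losses. Normalizing this sum to an average only rescales all sizes by a common factor.

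The first two losses are quadratic on disjoint slabs, so $L$ is $1$-strongly convex and $\kappa$-smooth. On the unit ball their gradients sum to $\min\{\langle u_1,\theta\rangle,b\}\,u_1$. Hence $\nabla L=\nabla f_{\varepsilon H_e}$ on the unit ball. By (8), size $\varepsilon a$ can reach the goal $\varepsilon\mathcal G$.

Now use $\frac\kappa2\|\theta\|^2$ as the reference risk. Against it, size $\varepsilon\rho a$ only produces models $\theta$ of norm at most $\varepsilon(1-2\delta)$. Such a model is also the true response unless $e\in A(\theta/\varepsilon)$. As in Step 4, the probability of coming within $\varepsilon\delta$ of the goal is at most $kT/|E|$. The members add at most $\varepsilon\kappa$ to the smoothness constant. We absorb this by starting from a slightly smaller $\kappa$, which is possible because $\rho<\tau$ is strict. ∎

### A.5 Proof of Proposition 6

Let $R=a\iota g/\gamma$. Every model in $\mathcal G$ that size $a$ can reach lies in $\mathcal N=\theta^*+R\mathbb B$. Since $F(\theta^*)=0$, an unbiased estimate of $F(\theta)$ is
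$$\hat F(\theta)=\frac1n\sum_{i=1}^n\big(\nabla f(z_i,\theta)-\nabla f(z_i,\theta^*)\big).$$
For $\theta\in\mathcal N$, each summand has norm at most $\beta_0R$. The expected error is thus at most $\beta_0R/\sqrt n$, and McDiarmid's inequality gives
$$\Pr\big[\|\hat F(\theta)-F(\theta)\|>\beta_0R(1+u)/\sqrt n\big]\le\exp(-u^2/2).$$
The map $\hat F-F$ is $2\beta_0$-Lipschitz, and $\mathcal N$ has an $R/(8\chi)$-net of size at most $(1+16\chi)^d$. With the stated number of samples, a union bound shows that with probability at least $0.99$,
$$\sup_{\mathcal N}\|\hat F-F\|\le\frac{\beta_0R}{2\chi}=\frac{\varepsilon ag}2.$$

On this event there is a $\theta\in\mathcal G\cap\mathcal N$ with $\mathrm{dist}(\hat F(\theta),a\mathcal P_\theta)\le\varepsilon ag/2$. The collective picks any such point. It satisfies
$$F(\theta)\in a\mathcal P_\theta+\varepsilon ag\mathbb B\subseteq(1+\varepsilon)a\mathcal P_\theta.$$
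Now apply Theorem 4(a) with target $\theta$. ∎

### A.6 Proof of Theorem 7

Use the goal, strategies and constants from Step 1 of Appendix A.4. Since $\tau$ is continuous, we may decrease $\kappa$ and $\iota$ slightly if necessary so that $\sqrt\kappa$ and $\iota$ are rational. We also take $\delta$ rational.

We use the following consequence of the PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998). Consider systems of constraints, each on two distinct variables. Let $\mathrm{val}$ be the largest fraction of constraints that one assignment satisfies. For every $\varepsilon>0$, there is a finite alphabet over which it is NP-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le\varepsilon$.

Take $\varepsilon=(\delta/\iota)^2$. By repeating all constraints equally often, assume that their number is a square $N^2$.

For each variable $v$, introduce a probability vector $\pi_v$ over the alphabet. For each constraint $j$ on variables $(v,v')$ and each pair $(i,i')$ that satisfies it, introduce a coordinate with
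$$0\le z_{j,i,i'}\le\min\{\pi_v(i),\pi_{v'}(i')\}/N.$$
Let $Q$ be the polytope of all vectors $z$ that arise in this way. For $z\in Q$,
$$\|z\|^2\le\frac1{N^2}\sum_{j,i,i'}\pi_v(i)\,\pi_{v'}(i')\le\mathrm{val},$$
because the middle term is the expected fraction satisfied by an independent random assignment. If $\mathrm{val}=1$, a satisfying assignment gives a unit vector in $Q$.

Set $L=f_C$, where
$$C=\Big\{(x,y):\ x+\sqrt\kappa\max_{z\in Q}\langle z,y\rangle\le1+\sqrt\kappa\,\delta\Big\}.$$
By linear programming duality, $C$ is the projection of a polyhedron with a polynomial-size description. So $L$ is piecewise quadratic, and convex quadratic programming evaluates $L$ and $\nabla L$ in polynomial time.

Suppose $\mathrm{val}=1$, and let $e\in Q$ be a unit vector. Then $C\subseteq H_e$. Since $Q\subseteq\mathbb B$, the sets $C$ and $H_e$ agree on points whose $y$-part is a positive multiple of $e$. The point $\Pi_{H_e}\theta_e$ is of this kind, so it equals $\Pi_C\theta_e$. By (8), size $a$ can reach the goal.

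Suppose instead that $\mathrm{val}\le(\delta/\iota)^2$, and let $p$ satisfy (7). The point $p/\kappa=(x,y)$ has $x\le1-2\delta$ and $\|y\|\le\iota$. Thus $\max_{z\in Q}\langle z,y\rangle\le\delta$, and $p/\kappa\in C$. It follows that $\nabla L(p/\kappa)=p$. The learner therefore deploys $p/\kappa$, which is at distance at least $2\delta$ from the goal. ∎

### A.7 Proof of Theorem 8

Note that $\cos2\phi=(6\kappa-\kappa^2-1)/(\kappa+1)^2$. For $\kappa\ge1$, this is positive below $3+2\sqrt2$ and negative above it.

**Part (a).** Let $\Psi(w)=\|\theta(w)-\theta^\circ\|$, let $\theta(w^\circ)=\theta^\circ$, and put $c=\cos(2\phi)/\kappa\in(0,1]$. Fix $w\in W$ and $s\in(0,1]$. Write $w_s=w+s(w^\circ-w)$, $\theta=\theta(w)$ and $v=F_{w^\circ}(\theta)$. By linearity and $F_w(\theta)=0$,
$$F_{w^\circ}(\theta)-F_{w^\circ}(\theta^\circ)=v,\qquad F_{w_s}(\theta)-F_{w_s}(\theta(w_s))=sv.$$
If $v=0$, all three models coincide. Otherwise, Lemma 9 shows that $\theta-\theta^\circ$ and $\theta-\theta(w_s)$ each make an angle of at most $\phi$ with $v$. They thus make an angle of at most $2\phi$ with each other. The lemma also gives $s\Psi(w)/\kappa\le\|\theta-\theta(w_s)\|\le s\kappa\Psi(w)$. In either case,
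$$\Psi(w_s)^2\le(1-2cs+\kappa^2s^2)\,\Psi(w)^2.$$
The function $\Psi$ is $D$-Lipschitz and hence differentiable almost everywhere. Letting $s\to0$ gives
$$\langle\nabla\Psi(w),w-w^\circ\rangle\ge c\,\Psi(w)\qquad\text{for almost every }w\in W.\tag{10}$$
This is weak quasi-convexity in the sense of Hardt et al. (2018).

We finish with two-point gradient descent (Flaxman et al., 2005; Agarwal et al., 2010). Let $\sigma=1/(2\sqrt T)$ and $W'=(1-\sigma)W$, so that $W'+\sigma r\mathbb B\subseteq W$. For $w\in W'$, let $\bar\Psi(w)$ be the average of $\Psi$ over $w+\sigma r\mathbb B$. Averaging (10) over this ball yields
$$\langle\nabla\bar\Psi(w),\ w-(1-\sigma)w^\circ\rangle\ge c\,\bar\Psi(w)-2\sigma D.\tag{11}$$

Start from $w_1=0$. In step $t$, draw a uniform unit vector $u_t$ and try both strategies $w_t\pm\sigma ru_t$. Then set
$$g_t=\frac m{2\sigma r}\big(\Psi(w_t+\sigma ru_t)-\Psi(w_t-\sigma ru_t)\big)u_t,\qquad w_{t+1}=\Pi_{W'}\Big(w_t-\frac{2g_t}{mD\sqrt T}\Big).$$
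We have $\|g_t\|\le mD$, and $\mathbb E[g_t\mid w_t]=\nabla\bar\Psi(w_t)$ by the divergence theorem. Telescoping the squared distances to $(1-\sigma)w^\circ$ gives
$$\sum_{t\le T}\langle g_t,w_t-(1-\sigma)w^\circ\rangle\le2mD\sqrt T.$$
By (11), the average of $\mathbb E\bar\Psi(w_t)$ is at most $(2m+1)D/(c\sqrt T)$. Each trial in step $t$ has distance at most $\bar\Psi(w_t)+2\sigma D$. The expected average distance is therefore at most $4mD/(c\sqrt T)$.

**Part (b).** We first construct a planar loss for which a straight line of pushes produces a bent line of models. Let
$$C=\{v\in\mathbb R^2:\sqrt\kappa\,v_1+|v_2|\le0\},\qquad V(s)=(|s|\sin\phi,\ s\cos\phi).$$
We have $V(\kappa+1)=(-1,\sqrt\kappa)+\sqrt\kappa\,(\sqrt\kappa,1)$. The first summand lies on the boundary of $C$, and the second is an outer normal there. So $\Pi_CV(\kappa+1)=(-1,\sqrt\kappa)$. By homogeneity and symmetry,
$$\nabla f_C(V(s))=(0,\sqrt\kappa\,s)\qquad\text{for all }s\in\mathbb R.\tag{12}$$

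The curve $V$ has unit speed and consists of two rays, with a turn of $2\phi$ between them. Set $\omega=|\cos2\phi|/(1+|\cos2\phi|)$ and define
$$\Gamma(s)=\begin{cases}(0,s)&\text{if }s\le\omega,\\(0,\omega)+(s-\omega)(\sin2\phi,\cos2\phi)&\text{if }s>\omega.\end{cases}$$
This curve has the same shape as $V$. There is thus an affine isometry $J$ of the plane with $J\Gamma(s)=V(s-\omega)$ for all $s$. Since $\cos2\phi<0$, we have $\Gamma(1)=((1-\omega)\sin2\phi,\ 0)$.

Now write $\theta=(x,y)\in\mathbb R\times\mathbb R^m$. For a unit vector $e\in\mathbb R^m$, let $J_e\theta=J(x,\langle e,y\rangle)$, and let $\perp$ denote the component orthogonal to $e$. Under strategy $w\in\mathbb B$, the learner minimizes
$$R_w(\theta)=f_C(J_e\theta)-\sqrt\kappa\,(\langle e,w\rangle-\omega)\,(J_e\theta)_2+\tfrac12\|y^\perp\|^2-\langle w^\perp,y^\perp\rangle.$$
This objective is $1$-strongly convex and $\kappa$-smooth. Set $L=R_0$ and $a\ell_w=R_w-R_0$. The latter is linear in $w$ and affine in $\theta$, so both assumptions hold.

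By (12), the minimizer satisfies $(x,\langle e,y\rangle)=\Gamma(\langle e,w\rangle)$ and $y^\perp=w^\perp$. In particular $D=1$ and $\theta^*=0$. The target
$$\theta^\circ=\theta(e)=\big((1-\omega)\sin2\phi,\ 0\big)$$
is reachable and does not depend on $e$. Whenever $\langle e,w\rangle\le\omega$, the response is $\theta(w)=(0,w)$, which is no closer to the target than $\theta^*$ is.

Draw $e$ uniformly from $\{\pm1/\sqrt m\}^m$ and run the method against the responses $w\mapsto(0,w)$. Its trials $w_1,\dots,w_T$ are independent of $e$. By Hoeffding's inequality, they all satisfy $\langle e,w_t\rangle\le\omega$ except with probability at most $T\exp(-\omega^2m/2)$. When they do, the true run is identical and makes no progress. Some fixed $e$ satisfies the same bound. ∎
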